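\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\SetKwInput{KwAssumes}{Assumes}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Hull}{\operatorname{Hull}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{\LARGE\bf $k$-Capture by Contraction,\\
or a Short Proof for the Lion and the Hyenas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the \emph{$k$-capture} game, in which $n$ pursuers and one evader of
equal maximum speed take turns moving in $\mathbb{R}^m$, and at least $k$
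pursuers must land on the evader at once. Bopardikar and Suri proved that the
pursuers can force this outcome exactly when the evader starts in the interior
of their $k$-Hull, with a bound on the capture time that is quadratic in the
initial distances. We give a short, self-contained proof that uses a single
rule: the pursuers in a cone ahead of the evader shrink their distances to it by
a common factor, and the others copy its step. Under the same $k$-Hull
condition, this rule gives a time bound that is linear in the initial distances.
It loses no pursuer, keeps the pursuers at distinct points until the capture,
and needs no general position assumption.
\end{abstract}

\section{Introduction}

We study a pursuit-evasion game in which one pursuer may not be enough to subdue
the evader. An evader $\e$ (the lion) and pursuers $\p_1,\dots,\p_n$ (the
hyenas) start at distinct points of $\mathbb{R}^m$, and the two sides alternate
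steps of length at most one. The pursuers win if at least $k$ of them arrive at
the evader together. A smaller group that arrives is destroyed. The pursuers may
not share a location before the capture, so they cannot travel in stacks of $k$.
This is the \emph{$k$-capture} game of Bopardikar and Suri~\cite{BS}.

\medskip

The subject goes back to Rado's Lion-and-Man problem~\cite{Lit}; a discrete time
version due to Gale was solved by Sgall~\cite{Sga}. With several pursuers in
open space and $k=1$, capture can be forced precisely when the evader is
interior to their convex hull. This was shown by Pshenichnyi~\cite{Psh} in
continuous time and by Kopparty and Ravishankar~\cite{KR} in discrete time;
see~\cite{ASU} for a recent treatment of discrete group pursuit. In continuous
time, conditions for capture by a prescribed number of pursuers were found by
Grigorenko~\cite{Gri}, and conditions for their simultaneous arrival by
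Blagodatskikh~\cite{Bla09,Bla12}.

\medskip

The work closest to ours is~\cite{BS}. Its main theorem states that an evader
starting in the interior of the pursuers' $k$-Hull can be $k$-captured within
\begin{equation}\label{eq:old}
n\,(1+d_{\max}/\cos\beta_{\max})^2
\end{equation}
rounds.\footnote{This is Theorem~3.7 of the arXiv version of~\cite{BS}, to which
all our numbering and comparisons refer.} Here $d_{\max}$ is the largest of the
initial distances $d_1,\dots,d_n$ from the pursuers to the evader, and the angle
$\beta_{\max}<\pi/2$ measures how well the evader is surrounded. The strategy
there synchronizes the pursuers by making their distances \emph{equal}, using
two kinds of moves. Its analysis shows that $k$ pursuers become tied for closest,
that such a tie persists, and that the common distance drops after each of a
series of waiting periods. Collinear starting positions are first removed by a
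perturbation.

\medskip

Our observation is that the distances need not be equal. It suffices to multiply
them by the \emph{same factor}. After any step of the evader, at least $k$
pursuers are placed well enough to gain $\cos\beta_{\max}$ on it. We let the
farthest of them gain this much, or its whole distance if that is less, and let
the rest of them gain in proportion. If the factor is zero, they all arrive
together. Otherwise nobody arrives, nobody collides, and the sum of the
distances falls by at least $\cos\beta_{\max}$. Hence, under the $k$-Hull
condition, capture takes at most
\[
\left\lceil (d_1+\dots+d_n)/\cos\beta_{\max}\right\rceil
\]
rounds, which implies~\eqref{eq:old}.

\medskip

The common factor, with the one-step analysis and the bound that it yields, is
the contribution of this paper; we do not know of an earlier use of it for this
game. The other ingredients are borrowed, and are proved again here. Keeping
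each pursuer's bearing from the evader fixed is classical parallel pursuit, used
in~\cite{Psh}, in the Planes algorithm of~\cite{KR}, and in~\cite{BS}. Adding up
the progress of all pursuers is standard in the line of work that begins
with~\cite{Psh}. The angle $\beta_{\max}$, its cone, the gain of
$\cos\beta_{\max}$ in one step, the idea of holding back the nearer pursuers,
and the evader's escape strategy all appear in~\cite{BS}.

\medskip

Section~\ref{sec:problem} states the rules and, for completeness, proves that
the $k$-Hull condition is necessary. Section~\ref{sec:suff} gives the strategy
and the proof of sufficiency. Section~\ref{sec:closing} concludes.

\section{Problem Formulation and the Necessary Condition}\label{sec:problem}

Fix integers $m\ge1$ and $1\le k\le n$. We write
$\e(t),\p_1(t),\dots,\p_n(t)\in\mathbb{R}^m$ for the positions after $t$ rounds;
the $n+1$ initial positions are distinct. In each round the evader moves by a
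vector of length at most one. Then the pursuers, who know all the positions and
have seen this step, each move by a vector of length at most one.

\medskip

As in~\cite{BS}, coincidences are judged at the end of the pursuers' move, so a
pursuer on whom the evader steps may still move away. If at least $k$ pursuers
end a round at the evader's position, the evader is \emph{$k$-captured}. If
fewer than $k$ do, those pursuers are destroyed. Two pursuers may not end a
round at the same point, except in making the capture. The evader
\emph{escapes} if it is never $k$-captured.

\medskip

We describe the pursuers by their \emph{offsets} from the evader, and by their
initial distances and directions:
\[
\z_i(t):=\p_i(t)-\e(t),\qquad d_i:=\norm{\z_i(0)}>0,\qquad \vv_i:=\z_i(0)/d_i .
\]
Let $d_{\min}$ and $d_{\max}$ be the least and the greatest of the $d_i$.

\subsection{The $k$-Hull}

The following notion is due to Cole, Sharir and Yap~\cite{CSY}.

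\begin{definition}[$k$-Hull]
A point $\x$ belongs to the \emph{$k$-Hull} of $\p_1,\dots,\p_n$ if, for every
unit vector $\w$, at least $k$ indices $i$ satisfy $(\p_i-\x)\cdot\w\ge0$.
\end{definition}

We write $\Hull_k$ for the $k$-Hull of the pursuers' initial positions, and
$\Hull_k^o$ for its interior. For a unit vector $\w$, let $g(\w)$ be the $k$-th
largest of the numbers $\vv_1\cdot\w,\dots,\vv_n\cdot\w$, counted with
multiplicity. Since $g$ is continuous, we may define
\[
c:=\min_{\norm{\w}=1} g(\w).
\]
The angle in~\eqref{eq:old} is defined by $\beta_{\max}:=\arccos c$. By the
choice of $c$,
\begin{equation}\label{eq:cone}
\text{for every unit vector $\w$, at least $k$ indices $i$ satisfy }
\vv_i\cdot\w\ge c .
\end{equation}

\begin{lemma}\label{lem:hull}
We have $\e(0)\in\Hull_k^o$ if and only if $c>0$.
\end{lemma}

\begin{proof}
Take $\e(0)$ as the origin, so that $\p_i(0)=d_i\vv_i$. Suppose that $\Hull_k$
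contains the closed ball of radius $\varepsilon>0$ about the origin. For any
unit vector $\w$, the definition applied to $\x=\varepsilon\w$ gives $k$ indices
with $d_i\vv_i\cdot\w\ge\varepsilon$. Hence $c\ge\varepsilon/d_{\max}>0$.

Conversely, let $c>0$ and $\norm{\x}\le c\,d_{\min}$. For any unit vector $\w$,
the indices in~\eqref{eq:cone} satisfy
$(\p_i(0)-\x)\cdot\w\ge c\,d_i-\norm{\x}\ge0$. Hence $\x\in\Hull_k$.
\end{proof}

\subsection{The Necessary Condition}

\begin{theorem}[{\cite[Theorem~2.3]{BS}}]\label{thm:nec}
If $\e(0)\notin\Hull_k^o$, then the evader can escape, however the pursuers
play.
\end{theorem}

\begin{proof}
The evader picks a unit vector $\w$ with $g(\w)=c$ and moves by $\w$ in every
round. Pursuer $i$ can meet it at time $t\ge1$ only if
$\norm{t\w-d_i\vv_i}\le t$, that is, only if $d_i\le 2t\,\vv_i\cdot\w$. Among
any $k$ pursuers, one has $\vv_i\cdot\w\le c$. Thus a $k$-capture at time $t$
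requires
\begin{equation}\label{eq:lower}
0<d_{\min}\le 2tc .
\end{equation}
This is impossible, because $c\le0$ by Lemma~\ref{lem:hull}.
\end{proof}

Any later position, with the surviving pursuers, can be regarded as the start of
a new game. So the evader can also escape if the condition fails at any later
time before capture.

\section{Proof of Sufficiency}\label{sec:suff}

In this section we assume that $\e(0)\in\Hull_k^o$, so that $c>0$ by
Lemma~\ref{lem:hull}.

\subsection{A Geometric Preliminary}

Suppose that the evader steps in direction $\w$. The next lemma says that a
pursuer lying ahead of it, in direction $\vv$, can copy the step and also close
in by any amount up to $\vv\cdot\w$.

\begin{lemma}\label{lem:step}
If $\vv,\w$ are unit vectors, $0\le\rho\le1$ and $0\le s\le\vv\cdot\w$, then
$\norm{\rho\w-s\vv}\le1$.
\end{lemma}

\begin{proof}
The norm is a convex function of $\rho$, so it suffices to check the endpoints.
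At $\rho=0$ it equals $s\le1$. At $\rho=1$ its square is
$1-2s\,\vv\cdot\w+s^2\le1-s^2\le 1$.
\end{proof}

\subsection{A Contraction Strategy for $k$-Capture}

The pursuers answer every step of the evader by Algorithm~\ref{alg:contract}.
The set $F$ consists of the pursuers in the cone with vertex $\e(t)$, axis $\w$
and half angle $\beta_{\max}$.

\medskip

\begin{algorithm}[H]
\DontPrintSemicolon
\KwAssumes{The evader has moved from $\e(t)$ by $\uu=\rho\w$, where
$0\le\rho\le1$ and $\norm{\w}=1$. If $\uu=\mathbf{0}$, any unit vector serves
as $\w$.}
Let $F:=\{i:\vv_i\cdot\w\ge c\}$, \ $R:=\max_{i\in F}\norm{\z_i(t)}$, \ and
$\lambda:=\min\{1,\,c/R\}$.\;
Each pursuer $i\in F$ moves by $\uu-\lambda\z_i(t)$, and every other pursuer
moves by $\uu$.\;
\caption{\bf Contraction}\label{alg:contract}
\end{algorithm}

\medskip

The effect of the round on the offsets is
\begin{equation}\label{eq:update}
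\z_i(t+1)=
\begin{cases}
(1-\lambda)\,\z_i(t) & \text{if } i\in F,\\
\z_i(t) & \text{if } i\notin F.
\end{cases}
\end{equation}

\subsection{Proof of $k$-Capture Sufficiency}

\begin{theorem}\label{thm:main}
Let the players start at distinct points of $\mathbb{R}^m$, with
$\e(0)\in\Hull_k^o$. Then, however the evader plays,
Algorithm~\ref{alg:contract} $k$-captures it in at most
\[
\left\lceil\frac{d_1+\dots+d_n}{\cos\beta_{\max}}\right\rceil
\]
rounds. No pursuer is destroyed, and no two pursuers coincide except on the
evader at the capture.
\end{theorem}

\begin{proof}
We show that, until the capture, the following holds:
\begin{equation}\tag{$*$}\label{eq:inv}
\text{the offsets $\z_i(t)$ are distinct, and each is a positive multiple of
its $\vv_i$.}
\end{equation}
This is true at $t=0$. Assume it at time $t$, and consider the next round.
By~\eqref{eq:cone} we have $|F|\ge k$, so $R>0$ and $0<\lambda\le1$. For
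$i\in F$ we have $\lambda\z_i(t)=s\vv_i$ with
$0<s\le\lambda R\le c\le\vv_i\cdot\w$, so the move of pursuer $i$ has length at
most one by Lemma~\ref{lem:step}. The other pursuers' moves have length
$\rho\le1$. There are two cases.

\begin{itemize}
\item {[$\lambda=1$.]} By~\eqref{eq:update}, all the pursuers in $F$ land on the
evader, which is therefore $k$-captured. The other offsets do not change, so
they remain nonzero and distinct.

\item {[$\lambda<1$.]} By~\eqref{eq:update}, every offset remains a positive
multiple of its $\vv_i$. In particular, no pursuer lands on the evader, and
pursuers with different directions stay apart. Two pursuers with the same
direction are both in $F$ or both outside it, so their offsets are multiplied by
the same positive number and also stay distinct. Thus~\eqref{eq:inv} holds at
time $t+1$. Moreover, no distance grows, and the largest distance in $F$ falls
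by $\lambda R=c$.
\end{itemize}

After $t$ rounds without a capture we therefore have
\[
0<\sum_{i=1}^n\norm{\z_i(t)}\le d_1+\dots+d_n-tc .
\]
This cannot hold for $t=\lceil(d_1+\dots+d_n)/c\rceil$, and
$c=\cos\beta_{\max}$.
\end{proof}

Theorem~\ref{thm:main} contains the main theorem of~\cite{BS}, including the
bound~\eqref{eq:old}, since
\[
\left\lceil\frac{d_1+\dots+d_n}{c}\right\rceil
\le 1+\frac{n\,d_{\max}}{c}
\le n\left(1+\frac{d_{\max}}{c}\right)
\le n\left(1+\frac{d_{\max}}{c}\right)^2 .
\]
Together with Theorem~\ref{thm:nec}, it shows that the pursuers can force a
$k$-capture if and only if $\e(0)\in\Hull_k^o$. If the condition first holds at
some later time, they can start the algorithm then.

\begin{remark}[Lower bound on capture time]
The derivation of~\eqref{eq:lower} did not use the sign of $c$. So when $c>0$,
no strategy can guarantee capture in fewer than $d_{\min}/(2c)$ rounds (compare
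\cite[Remark~3.8]{BS}). Dilating a fixed configuration by a factor $L$ does not
change $c$. The optimal capture time of the dilated configuration therefore has
order exactly $L$ as $L\to\infty$, and Algorithm~\ref{alg:contract} attains this
order, whereas~\eqref{eq:old} has order $L^2$.
\end{remark}

\section{Closing Remarks}\label{sec:closing}

We have derived the $k$-Hull criterion for $k$-capture in $\mathbb{R}^m$ from
one rule and one decreasing quantity. Scaling by a common factor makes the
arrivals simultaneous, prevents early arrivals, and keeps collinear pursuers
apart, so none of these needs a phase or a move of its own. We have not treated
the separate result of~\cite{BS} on compact convex environments.

\medskip

When all the initial distances equal $d$ and $c>0$, our bounds place the optimal
capture time between $d/(2c)$ and $\lceil nd/c\rceil$. We have not determined
how much of the factor $n$ is needed.

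\end{document}
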